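# A Variational Bayes Moving Horizon Filter with Guaranteed Error Bounds That Are Optimal up to a Dimensional Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers state estimation for an observable linear time-invariant system with nonsingular transition matrix, driven by white Gaussian noises whose constant covariances are completely unknown. The aim is an adaptive filter whose reported error covariance can be trusted. In variational Bayes (VB) moving horizon estimation, the arrival cost and the a priori covariance bounds are removed, and the inverse Wishart priors are given negative degrees of freedom. For windows longer than a dimension-dependent threshold, it is proved that, with high probability, *every* approximate fixed point of the VB iteration reports a covariance that bounds the actual error, up to a factor depending only on the dimensions and the confidence level. Up to a factor of the same kind, this bound is the smallest that *any* valid method can obtain from the same data, in each direction and at each value of the true covariances. No identifiability is required. The iteration terminates almost surely from any fixed initialization, and the estimation error is bounded in mean square for any number of iterations. The absolute constants are not evaluated.

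## 1 Introduction

The Kalman filter (KF) delivers a state estimate together with a covariance that says how far the estimate can be trusted. Gating, fusion and integrity monitoring rely on the second output as much as on the first. Both depend on the process noise covariance $Q$ and the measurement noise covariance $R$, which are seldom known.

Adaptive filters estimate these matrices from the measurements (Mehra, 1972). Variational Bayes (VB) methods do so by alternating between a Gaussian factor for the state and inverse gamma or inverse Wishart factors for the covariances (Särkkä and Nummenmaa, 2009; Ardeshiri et al., 2015; Huang et al., 2018).

Dong, Battistelli, Chisci and Cai (2021) combined VB with moving horizon estimation (MHE) and proved mean-square boundedness of the error. Their proof rests on confining the covariance estimates to compact sets fixed in advance. It does not relate the error to the reported covariance or to the best achievable accuracy. Such a relation cannot come from consistent estimation of $(Q,R)$, because these matrices are often not identifiable, even in the tracking example of that paper.

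Related guarantees are available in other forms.

- Simpson and Diehl (2026) prove that stationary points of the prediction error criterion for the Kalman gain are consistent. The result is asymptotic and assumes a uniform stability constraint.
- Zwiernik, Uhler and Richards (2017) analyze the likelihood landscape of linear covariance models, given more independent samples than the dimension.
- Ekvall and Bottai (2025) and Shedden and Ekvall (2026) construct score-based confidence sets for variance parameters of mixed models. These concern identifiable parameters, not a hidden state.
- For the state, there are asymptotic bootstrap corrections (Pfeffermann and Tiller, 2005) and conformal regions, which need a calibration sample (Weisman et al., 2026).

We are not aware of a finite-sample error bound, computed from one output record without prior covariance bounds, that is valid and optimal up to constants independent of the system.

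In this work such a bound is obtained from the VB iteration itself. The constraint sets and the arrival cost are dropped, and the priors are given negative degrees of freedom. Suppose that the noises are Gaussian with constant covariances, $(A,C)$ is observable, $A$ is nonsingular, and the window length $T$ exceeds a threshold. Then the following statements hold at each time with high probability.

1. Every approximate fixed point overbounds the true $(Q,R)$, and its reported covariance bounds the actual error, up to constant factors (Theorem 1).
2. No valid method using the same measurements can report a bound that is smaller by more than a constant factor, even if it is tuned to the true covariances (Theorem 2).
3. The KF that uses the learned covariances on the last $h\ll T$ measurements is close to the one that uses the true covariances. Their squared distance is of order $h/T$, relative to the sum of the forward and backward Kalman covariances (Theorem 3).

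The threshold and these constants depend only on the dimensions and the confidence level. They do not depend on $A$, $C$, $Q$, $R$ or $T$. Theorem 4 adds termination and mean-square stability.

Several ingredients are borrowed. The prior acts as a log-determinant penalty on the restricted likelihood of Patterson and Thompson (1971). Li and Lahiri (2010) and Chung et al. (2015) used such penalties to avoid singular estimates. That such a penalty yields domination up to a dimensional factor is familiar from analytic centres (Sonnevend, 1986). Testing stationarity in a direction built from the true model goes back at least to Åström and Söderström (1974). The main technical steps here are an entropy bound that does not grow with the window (Lemma 1) and a system-independent comparison of long and short windows (Lemma 5).

Section 2 formulates the problem. Section 3 treats VB inference over one window, and Section 4 gives the algorithm. Section 5 contains the analysis, Section 6 a target tracking example, and Section 7 the conclusions.

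## 2 Problem formulation and preliminaries

Consider the system

$$x_t=Ax_{t-1}+w_{t-1},\qquad y_t=Cx_t+v_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^{n_y}$ and arbitrary unknown $x_0$. The noises $w_t\sim\mathcal N(0,Q_*)$ and $v_t\sim\mathcal N(0,R_*)$ are all independent. The matrices $A$ and $C$ are known, and the following is assumed throughout.

**A1.** The pair $(A,C)$ is observable and $A$ is nonsingular.

Let $\Theta$ be the set of all $\theta=\operatorname{diag}(Q,R)$ with positive definite blocks. The true value $\theta_*$ is an arbitrary element of $\Theta$. The size of $\theta$ and its number of free entries are

$$d=n+n_y,\qquad k=\tfrac12n(n+1)+\tfrac12n_y(n_y+1).$$

A prime denotes transposition, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\tilde\theta=\theta_*^{-1/2}\theta\,\theta_*^{-1/2}$. The symbols $c,c_0,c_1$ denote absolute constants, and $c$ may change from line to line.

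### 2.1 Valid error bounds

Fix $a\in\mathbb R^n$ and a record length $h$. An interval $\mathcal I(y_{1:h})$ is *valid* if

$$\Pr\nolimits_{x_0,\theta}\{a'x_h\in\mathcal I\}\ge0.9\qquad\text{for all }x_0\text{ and all }\theta\in\Theta.$$

Let $\ell_h(a)$ be the infimum of the numbers $\ell$ for which some valid interval satisfies

$$\Pr\nolimits_{x_0,\theta_*}\{\operatorname{length}(\mathcal I)\le\ell\}\ge\tfrac12\qquad\text{for all }x_0. \tag{2}$$

Thus $\ell_h(a)$ is the best median length at the true covariances. The competing interval may be designed for the particular $\theta_*$ and $a$, with no limit on computation. Pointwise benchmarks of this kind are used in nonparametric inference (Cai, Low and Xia, 2013). The goal is one filter that is valid and attains $\ell_T(a)$, up to a constant, for all $\theta_*$ and $a$.

## 3 Variational Bayes inference over a finite window

Take a window of length $T\ge n$ and relabel its times as $0,\dots,T$. Stack the states into $x$, the vectors $\varepsilon_i=(w_{i-1};v_i)$ into $\varepsilon$, and the vectors $(0;y_i)$ into $\bar y$, for $i=1,\dots,T$. Then

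$$\varepsilon=\bar y+Fx,\qquad (Fx)_i=(x_i-Ax_{i-1};\,-Cx_i).$$

By A1, $F$ has full column rank. Put $D(\theta)=I_T\otimes\theta$. With a flat prior on the first state and expected noise precision $\theta^{-1}$, the VB factor of the trajectory is $q_x=\mathcal N(\hat x,\Omega^{-1})$, where

$$\Omega=F'D^{-1}F,\qquad \hat x=-\Omega^{-1}F'D^{-1}\bar y. \tag{3}$$

Let $e(\theta)=x_T-\hat x_T$. Let $P_T(\theta)$ and $P_T^b(\theta)$ be the diagonal blocks of $\Omega^{-1}$ belonging to $x_T$ and $x_0$. The first is the covariance reported by a diffusely initialized KF. The second is its backward counterpart, for estimating a state from the next $T$ measurements. Define

$$\Gamma_T=P_T(\theta_*)+P_T^b(\theta_*).$$

The statistics passed to the inverse Wishart factors form the matrix

$$W(\theta)=\sum_{i=1}^TE_{q_x}\operatorname{diag}\big((x_i-Ax_{i-1})(x_i-Ax_{i-1})',\ (y_i-Cx_i)(y_i-Cx_i)'\big). \tag{4}$$

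It is computed by one pass of a Kalman smoother (see Dong et al., 2021, Proposition 2).

For the analysis, write $\langle u,u^\circ\rangle_\theta=u'D(\theta)u^\circ$ and $V_T=\ker F'$. The space $V_T$ consists of the noise combinations that can be computed from the data. Explicitly, it is the set of sequences $u_i=(u_i^w;u_i^v)$ supported in $[1,T]$ such that

$$u_i^w-A'u_{i+1}^w-C'u_i^v=0\qquad\text{for all }i\in\mathbb Z. \tag{5}$$

Let the columns of $H$ be a basis of $V_T$ that is orthonormal for $\langle\cdot,\cdot\rangle_{\theta_*}$, and set

$$g=H'\bar y=H'\varepsilon,\qquad \Sigma_T(\theta)=H'D(\theta)H,\qquad B=\Sigma_T(\theta)^{-1}.$$

The map $\Sigma_T$ is linear, $\Sigma_T(\theta_*)=I$, and $g$ is standard Gaussian.

**Proposition 1.** *For $\theta\in\Theta$ and any $\Delta$ in the linear span of $\Theta$,*

$$\operatorname{tr}\big[\theta^{-1}(T\theta-W(\theta))\theta^{-1}\Delta\big]=\operatorname{tr}[B\Sigma_T(\Delta)]-g'B\Sigma_T(\Delta)Bg. \tag{6}$$

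**Proof.** The ranges of $D^{-1/2}F$ and $D^{1/2}H$ are orthogonal complements, so $F\Omega^{-1}F'+DHBH'D=D$. Under $q_x$, the vector $\bar y+Fx$ therefore has mean $DHBg$ and covariance $D-DHBH'D$. Multiplying its second moment by $D^{-1}D(\Delta)D^{-1}$ and taking the trace gives (6). □

**Proposition 2.** *Let $u_\theta(a)$ minimize $\|u\|_\theta$ subject to $F'u=(0;\dots;0;a)$. Then $u_\theta(a)$ is linear in $a$ and $\theta$-orthogonal to $V_T$, and*

$$a'e(\theta)=u_\theta(a)'\varepsilon,\qquad a'P_T(\theta)a=\|u_\theta(a)\|_\theta^2. \tag{7}$$

*Further, there is $\bar u(a)\in V_{2T}$, linear in $a$, that equals $u_{\theta_*}(a)$ on $[1,T]$ and has $\|\bar u(a)\|^2_{\theta_*}=a'\Gamma_Ta$. Consequently,*

$$P_T(\theta)\le\|\Sigma_{2T}(\theta)\|\,\Gamma_T. \tag{8}$$

**Proof.** The minimizer is $D^{-1}F\Omega^{-1}(0;\dots;0;a)$, which gives the first assertions.

As in two-filter smoothing (Fraser and Potter, 1969), pair it with $u^b=D^{-1}F\Omega^{-1}(a;0;\dots;0)$, evaluated at $\theta_*$. Let $\bar u(a)$ be $u_{\theta_*}(a)$ followed by $-u^b$. The two coefficients of $x_T$ cancel, so $\bar u(a)\in V_{2T}$, and the squared norms of the two halves add up to $a'\Gamma_Ta$. Finally,

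$$a'P_T(\theta)a\le\|u_{\theta_*}(a)\|_\theta^2\le\|\bar u(a)\|_\theta^2\le\|\Sigma_{2T}(\theta)\|\,a'\Gamma_Ta.\qquad\square$$

By (7), $P_T(\theta)$ is homogeneous of degree one and nondecreasing in $\theta$, and it is nonincreasing in $T$.

## 4 Variational Bayes moving horizon estimation algorithm

Choose $0<\lambda<T/2$ and put $\mu=3\lambda/2$. Give $Q$ and $R$ improper inverse Wishart priors with zero scale matrix and $-\mu$ degrees of freedom. Their VB factors then have $T-\mu$ degrees of freedom and the blocks of $W$ as scale matrices. The fixed-point iteration becomes

$$\theta^{(j+1)}=\frac{W(\theta^{(j)})}{T-\mu}. \tag{9}$$

Call $\theta\in\Theta$ *accepted* if

$$(T-2\lambda)\,\theta\le W(\theta)\le(T-\lambda)\,\theta. \tag{10}$$

Every fixed point is accepted. The resulting filter is given in Table 1. It needs no Monte Carlo integration.

**Table 1. The algorithm at time $t\ge T$**

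> **Inputs:** $y_{t-T+1:t}$, $\lambda$, and any fixed $\theta^{(0)}\in\Theta$.
>
> **For** $j=0,1,\dots$
>
> (a) compute (3) and (4) at $\theta^{(j)}$;
>
> (b) if (10) holds, set $\hat\theta=\theta^{(j)}$ and stop;
>
> (c) otherwise apply (9).
>
> **Outputs:** $\hat\theta$, the last block $\hat x_{t|t}$ of $\hat x$, and $P_{t|t}=P_T(\hat\theta)$.

For $T\ge d$ the iterates stay in $\Theta$ almost surely. The first block of $W$ is positive definite because $q_x$ is nondegenerate. A null vector $\beta$ of the second block would satisfy $\beta'C=0$ and $\beta'v_i=0$ for all $i$, whereas the $v_i$ span $\mathbb R^{n_y}$ almost surely.

**Proposition 3.** *Let*

$$f(\theta)=\log\det\Sigma_T(\theta)+g'Bg-\mu\log\det\tilde\theta.$$

*Then $f$ does not increase along (9), and it decreases by at least $\lambda^2/(16T)$ at each step taken from a point that is not accepted. Moreover, $f(\theta^{(1)})\le C_0+Td\log(1+\|g\|^2)$ for a deterministic number $C_0$.*

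**Proof.** Integrating the $\mathcal N(0,D)$ density at $\bar y+Fx$ over $x$ gives a constant multiple of the $\mathcal N(0,\Sigma_T(\theta))$ density at $g$. Jensen's inequality under $q_x$ thus gives the usual bound

$$f(\vartheta)-f(\theta)\le U(\vartheta)-U(\theta),\qquad U(\vartheta)=(T-\mu)\log\det\vartheta+\operatorname{tr}[\vartheta^{-1}W(\theta)].$$

For the update $\theta^+$ of $\theta$,

$$U(\theta)-U(\theta^+)=(T-\mu)\sum_i(\sigma_i-1-\log\sigma_i)\ge0,$$

where $\sigma_i$ are the eigenvalues of $\theta^{-1}\theta^+$. If (10) fails, some $|\sigma_i-1|$ exceeds $\delta=\lambda/(2(T-\mu))\le1$. The corresponding term of the sum is at least $\delta^2/4$, which gives the stated decrease.

Finally, (6) with $\Delta=\theta=\theta^{(0)}$ shows that $f(\theta^{(0)})-U(\theta^{(0)})$ does not depend on $g$. Also $U(\theta^{(1)})=(T-\mu)(\log\det\theta^{(1)}+d)$, and $\theta^{(1)}$ is quadratic in $g$. □

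The role of the negative degrees of freedom is seen by taking $\Delta=\theta_*-\theta$ in (6). Every accepted $\theta$ satisfies

$$\lambda\operatorname{tr}(\theta^{-1}\theta_*)-2\lambda d\ \le\ Z(B):=\operatorname{tr}(B-I)-g'(B^2-B)g. \tag{11}$$

For fixed $B$, the mean of $Z(B)$ is $-\|B-I\|_F^2$. If the fluctuations can be controlled uniformly in $B$, then (11) forces $\theta$ both to dominate a multiple of $\theta_*$ and to reproduce the law of the data.

## 5 Error and stability analysis

The design parameters and a confidence parameter $\kappa$ are chosen as follows.

**A2.** $\lambda\ge c_0k$, $\ \kappa\ge4d$, and $T\ge1200\,n\lambda\kappa$.

The absolute constant $c_0$ is fixed after Lemma 2. Put

$$\alpha=\kappa^{-\lambda/96},\qquad h_0=\lfloor T/(400\lambda\kappa)\rfloor\ge2n+1.$$

### 5.1 A maximal inequality

Let $\mathcal L$ be a linear space of symmetric matrices that contains $I$ and has dimension at most $k$. The matrices may have any size. For $r\ge2$ define

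$$\mathcal B_r=\{B>0:\ B^{-1}\in\mathcal L,\ \|B-I\|_F\le r\}.$$

We use the following form of Warren's theorem (Matoušek, 2002, Theorem 6.2.1): $m$ real polynomials of degree at most $p$ in $k$ variables, with $m\ge k\ge2$, have at most $(50pm/k)^k$ sign patterns.

**Lemma 1.** *For $0<\delta\le1$, a subset of $\mathcal B_r$ whose pairwise Frobenius distances exceed $\delta$ has at most $(kr/\delta)^{ck}$ elements.*

**Proof.** It suffices to consider finite subsets. Among the corresponding matrices $X=B^{-1}-I$, choose a basis $X_1,\dots,X_l$ of their span with maximal volume. Then $l\le k$, and by Cramer's rule each $X$ equals $\sum_jt_jX_j$ with $t\in[-1,1]^l$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

A member of $\mathcal B_r$ has norm at most $2r$ and at most $4r^2$ eigenvalues below $1/2$. Its other eigenvalues satisfy $|b^{-1}-1|\le2|b-1|$. Hence

$$X_j=Y_j+L_j,\qquad \|Y_j\|_F\le2r,\qquad \operatorname{rank}L_j\le4r^2,$$

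with symmetric summands. Let $Y(t)$ and $L(t)$ be the corresponding linear combinations.

Cover $[-1,1]^l$ by at most $(kr/\delta)^{ck}$ cubes of side $\delta/(64kr^3)$. In one cube, fix a member $B_0$ of the subset, with coefficients $t^0$. For any member $B$ with coefficients $t$ in that cube, set

$$\bar B=(B_0^{-1}+L(t-t^0))^{-1}=(B^{-1}-Y(t-t^0))^{-1}.$$

Since $\|Y(t-t^0)\|_F\le\delta/(32r^2)$, we have $0<\bar B\le4rI$ and $\|B-\bar B\|_F\le\delta/4$. If all $L_j$ vanish, the cube therefore contains only one member.

Otherwise write $L(t-t^0)=E\Lambda E'$, where $E$ is fixed with $p\le4kr^2$ orthonormal columns and $\Lambda$ is affine in $t$. By the Woodbury identity,

$$\bar B-B_0=-B_0E\Lambda(I+E'B_0E\Lambda)^{-1}E'B_0.$$

This matrix is supported on the fixed $p$-dimensional range of $B_0E$. In an orthonormal basis of that range, its $p^2$ entries lie in $[-4r,4r]$. They are ratios of polynomials in $t$ of degree at most $p$, with common denominator $\det B_0/\det\bar B>0$.

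Compare each entry with each point of a grid of spacing $\delta/(2p)$ in $[-4r,4r]$. The outcomes are the signs of at most $17rp^3/\delta$ polynomials of degree at most $p$. Two members with the same signs have their $\bar B$ within $\delta/2$ and their $B$ within $\delta$, so they coincide. Warren's theorem, with dummy variables or polynomials if necessary, bounds the number of members in the cube by $(kr/\delta)^{ck}$. □

**Lemma 2.** *Let $g$ be a standard Gaussian vector of any dimension. On a subset of $\mathcal B_r$, let*

$$\xi(B)=\xi_0(B)+g'M(B)g-\operatorname{tr}M(B),$$

*where $\xi_0$ and the symmetric matrix $M$ are deterministic and $r$-Lipschitz in the Frobenius norm. If $Ee^{\xi(B)}\le1$ for each $B$, then*

$$E\exp\big(\tfrac12\sup\nolimits_B\xi(B)\big)\le(kr)^{c_1k}.$$

**Proof.** Let $\|X\|_\psi=\inf\{s>0:Ee^{|X|/s}\le2\}$. Since $\|g'Mg-\operatorname{tr}M\|_\psi\le c\|M\|_F$, the increments of $\xi$ have $\psi$-norm at most $cr$ times the distance. For such a process, the chaining inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) bounds the $\psi$-norm of the oscillation over a set of diameter at most $2\delta$ by

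$$cr\int_0^{2\delta}\log(1+\mathcal P(s))\,ds,$$

where $\mathcal P(s)$ is the packing number at distance $s$. By Lemma 1 this is at most $ckr\delta\log(kr/\delta)$. It is at most $1$ when $1/\delta$ is a sufficiently large absolute power of $kr$.

For this $\delta$, Lemma 1 partitions the index set into at most $(kr)^{ck}$ cells of diameter at most $2\delta$. On each cell, $\sup\xi$ is at most the value at one point plus the oscillation. The Cauchy–Schwarz inequality then gives $E\exp(\frac12\sup\xi)\le\sqrt2$ on that cell. Summing over the cells completes the proof. □

Fix $c_0\ge192$ such that $c_1(5+\log u)\le u/96$ for all $u\ge c_0$. For $s\ge4d$ we have $k\le s^2$, so $k\lambda s\le s^{5+\log(\lambda/k)}$. Hence, under A2,

$$(k\lambda s)^{c_1k}\le s^{\lambda/96}\qquad\text{for all }s\ge4d. \tag{12}$$

### 5.2 Validity of the reported covariance

Define

$$\chi(B)=\operatorname{tr}[(B-I)^2(B+I)^{-1}],\qquad \zeta(\theta)=\operatorname{tr}(\theta^{-1}\theta_*)+\frac{\chi(B)}{2\lambda}.$$

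If $\zeta(\theta)\le s$ with $s\ge1$, then

$$\theta_*\le s\theta,\qquad B\le sI,\qquad \|B-I\|_F^2\le(1+s)\chi(B)\le4\lambda s^2. \tag{13}$$

**Lemma 3.** *Under A1–A2, with probability at least $1-\alpha$, every accepted $\theta$ satisfies $\zeta(\theta)\le\kappa$.*

**Proof.** Fix $s\ge8d$ and put $\tau=\log s/(6s)<1/4$. For $0<b\le s$ and $y=2\tau b(b-1)$, we claim that

$$\tau(b-1)-\tfrac12\log(1+y)\le-\frac\tau2\,\frac{(b-1)^2}{1+b}. \tag{14}$$

If $\tau b\le1/4$, the inequality $\log(1+y)\ge y/(1+y)$ bounds the left side by $\tau(b-1)^2(2\tau b-1)/(1+y)$. Since $0<1+y\le1+b$, the claim follows.

If $\tau b>1/4$, then $b>1$ and $1+y\ge(1+b)/2\ge\sqrt b$. By concavity of the logarithm, $\log b\ge6\tau(b-1)$. The left side is then at most $-\tau(b-1)/2$, which again gives (14).

Let $\xi(B)=\tau(Z(B)+\chi(B)/2)$. Summing (14) over the eigenvalues of $B$ shows that $Ee^{\xi(B)}\le1$ whenever $B\le sI$. In the notation of Lemma 2,

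$$\xi_0=\tau\big(\chi(B)/2-\|B-I\|_F^2\big),\qquad M=-\tau(B^2-B).$$

The gradient of $\chi$ has Frobenius norm at most $3\|B-I\|_F$. On the convex set of positive definite $B$ satisfying (13), the two maps therefore have Lipschitz constants at most $7s\sqrt\lambda$ and $2s+1$. Lemma 2 applies with $r=\lambda s$, and (12) gives

$$E\exp\Big(\tfrac12\sup_{\zeta(\theta)\le s}\xi\Big)\le s^{\lambda/96}.$$

By (11), an accepted $\theta$ with $s/2<\zeta(\theta)\le s$ has

$$\xi\ge\tau\lambda(\zeta(\theta)-2d)\ge\tau\lambda s/4=(\lambda/24)\log s.$$

By Markov's inequality, such a $\theta$ exists with probability at most $s^{-\lambda/96}$. Summing over $s=2^j\kappa$, $j\ge1$, gives at most $\alpha$. □

**Theorem 1.** *Let A1–A2 hold. For any $x_0$ and $\theta_*$, with probability at least $1-2\alpha$, every accepted $\theta$ satisfies*

$$\theta_*\le\kappa\,\theta,\qquad e(\theta)'P_T(\theta)^{-1}e(\theta)\le\lambda\kappa\log\kappa. \tag{15}$$

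**Proof.** By Lemma 3 and (13), it suffices to prove the second inequality uniformly on the deterministic set $\{\zeta\le\kappa\}$, with probability at least $1-\alpha$.

Let $V^+$ be the space of those $u$ for which $F'u$ vanishes outside its last block. Extend $H$ by $n$ columns to a $\theta_*$-orthonormal basis $H^+$ of $V^+$. Put $g^+=H^{+\prime}\varepsilon$ and $B^+=(H^{+\prime}D(\theta)H^+)^{-1}$.

By Proposition 2, $V^+$ is the $\theta$-orthogonal sum of $V_T$ and $\{u_\theta(a):a\in\mathbb R^n\}$. Therefore, for every $\varepsilon$,

$$g^{+\prime}B^+g^+=\max_{0\ne u\in V^+}\frac{(u'\varepsilon)^2}{\|u\|_\theta^2}=g'Bg+e'P_T^{-1}e.$$

Hence $e'P_T^{-1}e=g^{+\prime}M^+g^+$, where $M^+=B^+-\operatorname{diag}(B,0)$ has rank $n$. On $\{\zeta\le\kappa\}$ we also have $0\le M^+\le B^+\le\kappa I$. It follows that

$$\xi=\frac{g^{+\prime}M^+g^+}{4\kappa}-\frac n2$$

satisfies $Ee^\xi\le(2/\mathrm e)^{n/2}\le1$.

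Index this process by $\operatorname{diag}(B,B^+)$. The inverse of this matrix is linear in $\theta$ and equals $I$ at $\theta_*$. By (13), its Frobenius distance from $I$ is at most $4\kappa\sqrt\lambda+2\kappa\sqrt n\le\lambda\kappa$. The matrix $M^+$ is $\sqrt2$-Lipschitz in the index. Its trace is $2\sqrt n$-Lipschitz, because differences of two such matrices have rank at most $2n$.

Lemma 2 with $r=\lambda\kappa$, together with (12), bounds the failure probability by $\kappa^{\lambda/96}\,\mathrm e^{n/4}\,\kappa^{-\lambda/8}\le\alpha$. □

**Remark 1.** The same measurements determine $\theta$ and the state estimate, and no global optimization is needed. The proof uses only that $F$ has full column rank, so Theorem 1 also holds for time-varying systems with that property.

### 5.3 Optimality of the reported covariance

A bound can always be made valid by inflating it. The next three lemmas show that the VB covariance is inflated only as far as the data require.

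**Lemma 4.** *Let $n\le h\le T$ and $L=\lfloor T/h\rfloor$. For $\theta\in\Theta$,*

$$L\,\chi(\Sigma_h^{-1})\le\chi(\Sigma_T^{-1}),\qquad L\log\det(I+\Sigma_h)\le\log\det(I+\Sigma_T). \tag{16}$$

*If $\zeta(\theta)\le\kappa$ and $h\le T/(60\lambda\kappa)$, then*

$$\|\Sigma_h(\theta)-I\|_F^2\le15\lambda\kappa h/T. \tag{17}$$

**Proof.** By (5), $V_T$ contains $L$ shifts of $V_h$ with disjoint supports. In a suitable orthonormal basis, $I_L\otimes\Sigma_h$ is therefore a principal submatrix of $\Sigma_T$.

An eigenvalue $\sigma$ of $\Sigma$ contributes $(\sigma-1)^2/(\sigma(\sigma+1))$ to $\chi(\Sigma^{-1})$. This function decreases to zero on $(0,1]$ and increases afterwards. Cauchy interlacing, applied separately to the eigenvalues above and below $1$, gives the first inequality in (16). Interlacing also gives the second.

Under the additional hypotheses, $\chi(\Sigma_h^{-1})\le4\lambda\kappa h/T\le1/15$. Every eigenvalue of $\Sigma_h$ is then at most $3/2$, so $\sigma(\sigma+1)\le15/4$. This proves (17). □

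**Lemma 5.** *For all integers $2n+1\le h\le T$ and all $\theta\in\Theta$,*

$$\|\Sigma_T(\theta)\|\le5d\sqrt n\,(25n^2T/h)^{2n}\,\|\Sigma_h(\theta)\|. \tag{18}$$

*Further, $\|\Sigma_{2n+1}(\theta)\|\ge c_*\|\tilde\theta\|$ for some $c_*>0$ depending on $A$, $C$ and $\theta_*$.*

**Proof.** Replace $u_i$ by $\theta_*^{1/2}u_i$. The $\theta_*$-norm becomes Euclidean and $\theta$ becomes $\tilde\theta$. With $\hat u(z)=\sum_iu_iz^i$, equation (5) reads

$$G(z)\hat u(z)=0,\qquad G(z)=[\,zI-A',\ -zC'\,]\,\theta_*^{-1/2}.$$

By observability, $G$ has full row rank on the unit circle. There, define

$$\gamma=\det(GG^*)>0,\qquad \Pi=I-G^*(GG^*)^{-1}G.$$

Both $\gamma$ and $\gamma\Pi$ are Laurent polynomials with powers between $-n$ and $n$. For $\beta\in\mathbb R^d$, set

$$\phi(z)=\beta'\Pi(z)\beta,\qquad \rho_T(\beta)=\max_{0\ne u\in V_T}\frac{\sum_i|\beta'u_i|^2}{\|u\|^2}.$$

Allowing complex $u$ does not change this maximum. Below, $\|\cdot\|_2$ refers to normalized arc measure. We use twice that a combination $p$ of $j$ consecutive powers of $z$ satisfies $|p|^2\le j\|p\|_2^2$ on the circle.

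*Upper bound for $\rho_T$.* Let $z_1,z_2,\dots$ be the roots of $z^n\gamma(z)$, of which there are at most $2n$. Let $\mathcal E$ be the set of points on the circle at distance less than $\eta=1/(2nT)$ from a root. Each root contributes an arc of measure at most $\eta/2$, so $\mathcal E$ has measure at most $1/(2T)$.

For $u\in V_T$, at least half of $\|\beta'\hat u\|_2^2$ therefore lies outside $\mathcal E$. Also $|\beta'\hat u|^2\le\phi\|\hat u\|^2$ pointwise. If $z_0$ maximizes $\phi$ outside $\mathcal E$, then

$$\rho_T(\beta)\le2\phi(z_0). \tag{19}$$

*Lower bound for $\rho_h$.* We may assume $\phi(z_0)>0$. Put

$$m=\Big\lfloor\frac h{2n+1}\Big\rfloor\ge\frac h{6n},\qquad \omega(z)=\frac1m\sum_{j=0}^{m-1}(z/z_0)^j,\qquad \psi=\omega^{2n+1}\gamma.$$

The polynomial $\hat u=z^{n+1}\psi\,\Pi\beta$ has powers between $1$ and $h$ and is annihilated by $G$. Using it as a test vector, and then applying the Cauchy–Schwarz inequality, gives

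$$\rho_h(\beta)\ge\frac{\|\psi\phi\|_2^2}{\int|\psi|^2\phi}\ge\frac{\|\psi\phi\|_2}{\|\psi\|_2}.$$

The last numerator is at least $\gamma(z_0)\phi(z_0)/\sqrt h$. For the denominator, $|\omega|\le1$ and $|z-z_0||\omega|\le2/m$ imply

$$|z-z_i||\omega(z)|\le|z_0-z_i|\Big(1+\frac2{m\eta}\Big)\le|z_0-z_i|\,\frac{25n^2T}h.$$

Pair each root with one factor $\omega$, and use $\|\omega\|_2^2=1/m$ for one further factor. This yields $\|\psi\|_2\le\gamma(z_0)(25n^2T/h)^{2n}/\sqrt m$. Combining these bounds with (19),

$$\rho_T(\beta)\le5\sqrt n\,(25n^2T/h)^{2n}\rho_h(\beta).$$

Now write $\tilde\theta=\sum_{j=1}^d\beta_j\beta_j'$. Then $\|\Sigma_T(\theta)\|\le\sum_j\rho_T(\beta_j)$ and $\rho_h(\beta_j)\le\|\Sigma_h(\theta)\|$, which proves (18).

*The last assertion.* Suppose that $\rho_{2n+1}(\beta)=0$. The test vector $z^{n+1}\gamma\Pi\beta$ shows that $\phi\equiv0$, so $\beta$ lies in the range of $G(z)^*$ on the whole circle. Writing $\theta_*^{1/2}\beta=(\beta^w;\beta^v)$, we obtain the rational identity $\beta^v=-sC(sI-A)^{-1}\beta^w$. Hence $CA^j\beta^w=0$ for all $j\ge1$, and A1 gives $\beta=0$. Thus $\Sigma_{2n+1}$ vanishes at no nonzero positive semidefinite argument, and compactness gives $c_*$. □

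The next lemma is a version of Le Cam's two-point argument.

**Lemma 6.** *If $h\ge n$, $\theta\in\Theta$ and $\|\Sigma_h(\theta)-I\|_F\le1/5$, then $a'P_h(\theta)a\le2\ell_h(a)^2$ for all $a$.*

**Proof.** The Kullback–Leibler divergence of $\mathcal N(0,\Sigma_h(\theta))$ from $\mathcal N(0,I)$ is at most $\frac12\|\Sigma_h(\theta)-I\|_F^2$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Draw $x_0\sim\mathcal N(0,\nu I)$ independently of the noises. The record $y_{1:h}$ is linearly equivalent to the pair consisting of $g$ and the ordinary least squares estimate of $x_0$. Given $g$, this estimate is Gaussian. Its mean is linear in $g$ and free of $\nu$, and its covariance is $\nu I$ plus a fixed matrix. These conditional laws under $\theta$ and $\theta_*$ merge in total variation as $\nu\to\infty$. The two laws of the record are thus within $0.1+o(1)$.

Let a valid interval satisfy (2). Under $\theta$, it both covers $a'x_h$ and has length at most $\ell$ with probability at least $0.3-o(1)$. Given the record, $a'x_h$ is Gaussian with variance tending to $a'P_h(\theta)a$. For $a\ne0$, bounding its density gives

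$$0.3\le\ell\big/\sqrt{2\pi\,a'P_h(\theta)a},$$

which implies the claim. □

**Theorem 2.** *Let A1–A2 hold and put $K=(cn^2\lambda\kappa)^{2n+2}$, with a suitable absolute constant $c$. For any $x_0$ and $\theta_*$, with probability at least $1-\alpha$, every accepted $\theta$ satisfies, for all $a\in\mathbb R^n$,*

$$a'P_T(\theta)a\ \le\ \min\big\{K\,\ell_T(a)^2,\ \ 2\,\ell_{h_0}(a)^2,\ \ K\,a'\Gamma_Ta\big\}. \tag{20}$$

**Proof.** By Lemma 3, it suffices to consider $\theta$ with $\zeta(\theta)\le\kappa$. By (17), $\|\Sigma_{h_0}(\theta)-I\|_F\le1/5$. Lemma 6 and $P_T\le P_{h_0}$ give the second bound.

Apply Lemma 5 to the lengths $h_0$ and $2T$. Since $T/h_0\le800\lambda\kappa$,

$$\|\Sigma_T(\theta)\|\le\|\Sigma_{2T}(\theta)\|\le K_1:=(cn^2\lambda\kappa)^{2n+1}.$$

The third bound now follows from (8).

Moreover, $\|\Sigma_T(\theta)-I\|_F^2\le K_1(1+K_1)\chi(B)\le4K_1^2\lambda\kappa$. Put

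$$\eta=\frac1{10K_1\sqrt{\lambda\kappa}},\qquad \theta_\eta=(1-\eta)\theta_*+\eta\theta.$$

Then $\|\Sigma_T(\theta_\eta)-I\|_F\le1/5$ and $\theta_\eta\ge\eta\theta$. By Lemma 6,

$$\eta\,a'P_T(\theta)a\le a'P_T(\theta_\eta)a\le2\ell_T(a)^2.$$

This is the first bound. □

**Remark 2.** The algorithm terminates by Theorem 4 below, and $2\alpha<0.1$. The intervals

$$a'\hat x_{t|t}\pm\big(\lambda\kappa\log\kappa\cdot a'P_{t|t}a\big)^{1/2}$$

are therefore valid, simultaneously in $a$. By (20), their lengths are optimal up to a dimensional factor. Against methods that use all $T$ measurements, the factor proved here is exponential in $n$. Against methods that use the fixed fraction $h_0$ of them, it is $(8\lambda\kappa\log\kappa)^{1/2}$. For the smallest parameters allowed by A2, this is of order $(kd\log d)^{1/2}$.

### 5.4 Distance from the Kalman filter

Let $\hat x^{[h]}(\theta)$ be the estimate (3) of the current state, computed from the last $h$ measurements only. Acceptance of $\theta$ still refers to the whole window.

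**Theorem 3.** *Let A1–A2 hold and fix $n\le h\le h_0$. With probability at least $1-2\alpha$, for every accepted $\theta$, the difference $\delta=\hat x^{[h]}(\theta)-\hat x^{[h]}(\theta_*)$ satisfies*

$$\delta'\,\Gamma_h^{-1}\delta\le c\,\lambda^2\kappa\log\kappa\cdot\frac hT.$$

**Proof.** Number the last $h$ samples $1,\dots,h$. Use $\theta_*$-orthonormal coordinates in $V_{2h}$, and let $J$ be the orthogonal projection onto $V_h$. On the event of Lemma 3, (17) shows that $X=\Sigma_{2h}(\theta)-I$ satisfies

$$\|X\|_F\le\varrho:=(30\lambda\kappa h/T)^{1/2}\le\tfrac12.$$

Apply Proposition 2 with length $h$, and write $u_\theta(a)=u_{\theta_*}(a)+\nu$ with $\nu\in V_h$. For $u\in V_h$,

$$\langle u_{\theta_*}(a),u\rangle_\theta=\langle\bar u(a),u\rangle_\theta-\langle\bar u(a),u\rangle_{\theta_*}=u'X\bar u(a).$$

The $\theta$-orthogonality of $u_\theta(a)$ to $V_h$ therefore gives

$$\nu=-(I+JXJ)^{-1}JX\bar u(a).$$

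By (7), $-a'\delta$ is the inner product of $\nu$ with a standard Gaussian vector that does not depend on $\theta$ or $a$.

Regard this inner product as a Gaussian process indexed by $(X/\varrho,\bar u(a))$, with $\|X\|_F\le\varrho$ and $a'\Gamma_ha\le1$. The index set is a product of Euclidean unit balls of dimensions at most $k$ and $n$. On it, $\|\nu\|\le2\varrho$ and $\nu$ is $c\varrho$-Lipschitz.

By Dudley's entropy bound, the expected supremum is at most $c\varrho\sqrt{k+n}$. By Gaussian concentration, the supremum exceeds its mean by more than $2\varrho\sqrt{2\log(1/\alpha)}$ with probability at most $\alpha$. Outside that event, $\delta'\Gamma_h^{-1}\delta\le c\varrho^2\lambda\log\kappa$. □

### 5.5 Termination and stability

**Theorem 4.** *Let A1–A2 hold and fix $\theta^{(0)}\in\Theta$. The algorithm of Table 1 terminates almost surely. If $e_t^{(j)}$ is the estimation error at time $t$ after $j$ steps of (9), then*

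$$\sup_{t\ge T}E\Big[\sup_{j\ge0}\|e_t^{(j)}\|^2\Big]<\infty.$$

*This bound may depend on $A$, $C$, $\theta_*$, $\theta^{(0)}$, $\lambda$ and $T$, but not on $x_0$.*

**Proof.** Below, $C_1,C_2,C_3$ denote constants with the stated dependence. Let $N=\dim V_T$ and

$$Y(B)=\log\det(I+B)-g'Bg.$$

Then $Ee^{Y(B)/2}=1$. On $\{\|B\|\le s\}$ with $s\ge1$, Lemma 2 applies to $Y/2$ with $r=2Ns$. Define

$$Y_*=\sup_{\theta\in\Theta}\big[Y(B)-\lambda\log(1+\|B\|)\big].$$

A dyadic decomposition in $\|B\|$ gives

$$Ee^{Y_*/4}\le\sum_{j\ge0}(2^{j+1}kN)^{c_1k}\,2^{-(j-1)\lambda/4}<\infty, \tag{21}$$

because $\lambda>4c_1k$.

The objective of Proposition 3 can be written as

$$f=\log\det(I+\Sigma_T)-Y(B)+\mu\log\det(I+\tilde\theta^{-1})-\mu\log\det(I+\tilde\theta).$$

By (16) and Lemma 5, the first term is at least $\lfloor T/(2n+1)\rfloor\log(1+c_*\|\tilde\theta\|)$. By A2, $\lfloor T/(2n+1)\rfloor\ge2\lambda d$. Since $\|B\|\le\|\tilde\theta^{-1}\|$, it follows that

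$$f(\theta)\ge\frac\lambda2\log\big[(1+\|\tilde\theta\|)(1+\|\tilde\theta^{-1}\|)\big]-Y_*-C_1. \tag{22}$$

Thus $f$ is almost surely bounded below, and Proposition 3 implies termination. Proposition 3 and (22) also give, for all $j\ge1$,

$$\|\theta^{(j)}\|\,\|(\theta^{(j)})^{-1}\|\le C_2\,\exp(2Y_*/\lambda)\,(1+\|g\|^2)^{2Td/\lambda}. \tag{23}$$

The vector $F(x-\hat x)$ is the $D^{-1}$-orthogonal projection of $\varepsilon$ onto the range of $F$. Therefore

$$\|e(\theta)\|^2\le C_3\|\theta\|\,\|\theta^{-1}\|\,\|\varepsilon\|^2.$$

This covers $j=0$ directly. For the supremum over $j\ge1$, it has finite expectation by (21), (23) and the Cauchy–Schwarz inequality. All these bounds depend only on the noises in the window, whose law is the same at every $t$. □

**Remark 3.** Compared with the stability theorem of Dong et al. (2021), no covariance bounds are needed. In exchange, the covariances must be constant, the window must be long, and A1 replaces detectability. Observability cannot be dropped from the error bounds, since noise in an unobservable direction can be arbitrarily large without affecting the data.

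## 6 Target tracking example

Consider the planar model used by Dong et al. (2021):

$$A=\begin{bmatrix}I_2&I_2\\0&I_2\end{bmatrix},\qquad C=[\,I_2\ \ 0\,].$$

There are $k=13$ unknown parameters. The second differences of $y$ form a bivariate moving average of order two, whose law depends on at most $11$ numbers. Hence $(Q,R)$ is not identifiable. Theorems 1–4 apply nonetheless.

Suppose now that the true process noise comes from a white acceleration,

$$Q_*=\begin{bmatrix}1/3&1/2\\1/2&1\end{bmatrix}\otimes Q_c,$$

with arbitrary $Q_c>0$ and $R_*>0$. The filter is not told this structure. The reflection $S=\operatorname{diag}(I_2,-I_2)$ satisfies

$$SAS=A^{-1},\qquad CS=C,\qquad SA^{-1}Q_*(A^{-1})'S=Q_*.$$

Reversing time and applying $S$ therefore turns backward estimation into one-step prediction for the same model. With $P=P_T(\theta_*)$, this gives $P_T^b(\theta_*)=S(APA'+Q_*)S$. By (15) and (20), which hold on the same event, with probability at least $1-2\alpha$,

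$$\|x_t-\hat x_{t|t}\|^2\le K\lambda\kappa\log\kappa\,\big[\operatorname{tr}P+\operatorname{tr}(APA'+Q_*)\big].$$

The squared error is thus within a fixed factor of the sum of the filtering and prediction variances of the diffusely initialized KF that knows the covariances. The factor is the same for all $Q_c$, all $R_*$ and all $T$ allowed by A2, including the full information case $T=t$.

For general systems, $\Gamma_T$ cannot be replaced by $P_T(\theta_*)$, whatever estimator is used. Take $A=1$, $C=(1;1)$, and $R$ equal to $\operatorname{diag}(1,\delta)$ or $\operatorname{diag}(\delta,1)$. In both cases $P_T\le\delta$. For fixed $T$, the two laws of the data merge as $Q\to\infty$. No estimator can then tell which of two readings, a distance of order one apart, is the accurate one.

## 7 Conclusions

For observable systems with nonsingular dynamics and Gaussian noises of constant covariance, negative prior degrees of freedom can replace a priori covariance bounds in VB moving horizon estimation over sufficiently long windows. The resulting filter is mean-square stable. With high probability, each of its approximate fixed points reports an error bound that is valid and optimal up to factors depending only on the dimensions and the confidence level.

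The probability statements hold at each fixed time. The constants are conservative and $c_0$ has not been evaluated, so A2 is not yet a numerical tuning rule. Sharp constants, a polynomial value of $K$, and time-varying covariances remain open.
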